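# Tight local oracle bounds for projection-free methods that combine linear minimizations and retractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free methods typically access the feasible set either through a linear minimization oracle (LMO) or through normals and retractions. We determine how many calls of each kind are needed to minimize an $L$-smooth non convex function under a Kurdyka-Łojasiewicz (KL) inequality, when the feasible set is a sublevel set of a smooth strongly convex function with condition number $\kappa\ge16$. Let $\varphi$ be the desingularizing function, $\Delta$ the initial gap, $\varepsilon$ the target gap and $N=L\int_\varepsilon^\Delta\varphi'(t)^2dt$. We prove that a deterministic method reaching the target in every dimension with $P$ LMO calls and $Q$ normal evaluations must satisfy $(1+P/N)(1+Q/N)=\Omega(\sqrt\kappa)$. The bound holds already on ellipsoids, and is attained up to absolute constants along the whole trade-off curve with $P,Q\ge N$. Thus $\Theta(\kappa^{1/4}N)$ calls are necessary and sufficient when the two oracles are combined, while either one alone requires $\Omega(\sqrt\kappa N)$.

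The matching bounds are local: $\Delta$ must be small with respect to the curvature radii of the set. We also assume a doubling condition on $\varphi'$, and that $\Delta/\varepsilon$ and the KL condition number of the objective exceed an absolute constant. As an application, we show that the Short Step Chain procedure of Rinaldi and Zeffiro cannot have both steep directions and cheap chains.

## 1 Introduction

When projections are expensive, a smooth objective $f$ can be minimized over a convex set $\Omega$ by means of simpler operations. The Frank-Wolfe (FW) method and its variants solve linear problems over $\Omega$ [4, 5, 7]. Other methods compute a normal to the boundary, move along the tangent hyperplane and retract to the set [11]. Rinaldi and Zeffiro [19] analyze both families through a sufficient slope condition and the Short Step Chain (SSC) procedure, and obtain the KL rates of projected gradient methods up to a factor depending on the slope.

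Both families apply when $\Omega$ is a sublevel set of a smooth strongly convex function with condition number $\kappa$. To compare them, let
$$N=L\int_\varepsilon^\Delta\varphi'(t)^2\,dt ,$$
which is the order of the usual iteration bound for projected gradient descent. For the FW method with in face directions (FDFW), the results of [19] give $O(\kappa^2N)$ LMO calls. For orthographic retractions they give $O(N)$ gradient evaluations, with chains that are finite but have no quantitative bound. This leaves open how much the cost of accessing the set can be reduced, and whether anything is gained by using the two families together.

In this paper we answer both questions for deterministic methods whose number of calls is independent of the dimension. For $\kappa\ge16$, a method with $P$ LMO calls and $Q$ normal evaluations must satisfy
$$\Big(1+\frac PN\Big)\Big(1+\frac QN\Big)\ge c\sqrt\kappa \tag{1.1}$$
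for an absolute constant $c>0$, however many gradients and maximal stepsizes it computes. Conversely, for all positive integers $p,q$ with $pq\ge\sqrt\kappa$ we give a method with $O(N)$ gradients, $O(pN)$ LMO calls and $O(qN)$ normals. The optimal total is therefore $\Theta(\kappa^{1/4}N)$, and for large $\kappa$ no method confined to one of the two families can attain it.

The precise assumptions are in Section 3. The KL inequality must hold on the initial sublevel set, $\varphi'$ must be doubling, and both $Lt\varphi'(t)^2$ and $\Delta/\varepsilon$ must exceed an absolute constant. The upper bound also needs a small initial gap, a condition that our hard instances satisfy. The constants of the lower bound are very far from optimal.

The product in (1.1) has a geometric explanation. Consider a point at distance $d$ from a piece of boundary with curvature radii between $r$ and $\kappa r$. Its projection can be approximated with about $1+\sqrt{d/r}$ accelerated retractions, or with about $1+\sqrt{\kappa r/d}$ accelerated LMO calls. The product of the two square roots is $\sqrt\kappa$, whatever $d$ is. Our main task is to show that no method does better, and that this price must be paid $\Omega(N)$ times. To this end we construct a matrix for which neither $p$ products with the inverse nor $q$ products with the matrix carry information from one given vector to another. We use copies of it as the links of a non convex chain, and hide them in the boundary of an ellipsoid.

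Classic lower bounds for LMO methods use polytopes [7, 9]. For strongly convex objectives on strongly convex sets, Grimmer and Liu [6] and Pokutta [18] recently identified the optimal rate $T^{-4}$ in the number $T$ of LMO calls. Pokutta [17] also proved that smoothness of the set alone does not improve the rate $T^{-1}$. For sets that are both smooth and strongly convex, linear rates for strongly convex objectives are known with an LMO [17, Theorem 6.4] and with gauges and normals [12]. The lower bounds just cited concern the LMO alone, and do not address the constant in these linear rates. The relation between the LMO and gauge models is raised as a research direction in [6]. Without constraints, $\Omega(N)$ gradient evaluations are known to be necessary for power desingularizing functions, by Yue, Fang and Lin [22] and by Masiha, Kiyavash and Thiran [13]. We are not aware of earlier bounds like (1.1), in which the conditioning of the set multiplies the KL complexity of the objective.

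Several of our tools come from earlier work. Approximate projections inside a gradient method are the basis of conditional gradient sliding [10], and the accelerated solution of the dual projection problem with an LMO is used in [18]. A fourth root of the condition number appears in the convergence of extended Krylov methods, which use a matrix together with its inverse [3, 8]. Spectral constructions of hard matrices and resisting oracles follow [14, 15]. Quadratic chains with separable non convex terms are used in [2, 22], and chains with slow links in distributed optimization [20].

The paper is organized as follows. Section 2 contains the notation, and Section 3 the problem class and the oracle model. In Section 4 we describe a step that uses both oracles. Section 5 states the complexity bounds and their consequences for the SSC. The hard instances are constructed in Section 6. Three technical lemmas are proved in the appendix.

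## 2 Notation and preliminaries

We study the problem
$$f^*=\min\{f(x)\mid x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n\mid h(x)\le0\}. \tag{2.1}$$
Here $f:\mathbb R^n\to\mathbb R$ has $L$-Lipschitz gradient, while $h$ has $1$-Lipschitz gradient, is $1/\kappa$-strongly convex and takes negative values. Every set of [19, Section 6.2] has this form after a normalization, with $\kappa=L_h/\mu_h$.

We write $[1:m]=\{1,\dots,m\}$, and $N_\Omega(x)$ for the normal cone. The stationarity measure is
$$\pi(x)=\operatorname{dist}(N_\Omega(x),-\nabla f(x)),$$
that is, the norm of the projection of $-\nabla f(x)$ on the tangent cone. For $u\neq0$, the unique maximizer of $\langle u,\cdot\rangle$ on $\Omega$ is denoted by $s(u)$. It is the gradient at $u$ of the support function $\sigma$ of $\Omega$. Finally, we set
$$r(x)=\|\nabla h(x)\|,\qquad r_\Omega=\min_{x\in\partial\Omega}r(x)>0 .$$
The function $r$ is $1$-Lipschitz, and it controls the curvature of the boundary.

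**Proposition 2.1.** *Let $x\in\partial\Omega$. Then $\Omega$ contains the closed ball with center $x-\nabla h(x)$ and radius $r(x)$. Moreover, for $u\in N_\Omega(x)$ and $y\in\Omega$,*
$$\langle u,x-y\rangle\ge\frac{\|u\|}{2\kappa r(x)}\|x-y\|^2. \tag{2.2}$$

*Proof.* The first claim follows from $h(y)\le\frac12\|y-x+\nabla h(x)\|^2-\frac12r(x)^2$. The second follows from $0\ge h(y)\ge\langle\nabla h(x),y-x\rangle+\frac1{2\kappa}\|y-x\|^2$, since $u=\|u\|\nabla h(x)/r(x)$. ∎

## 3 Problem class and oracle budgets

Let $\varphi$ be concave and $C^1$ on $(0,\Delta]$, with $\varphi'>0$, and let $\varepsilon>0$. We define
$$\Theta(t)=L\varphi'(t)^2,\qquad N=\int_\varepsilon^\Delta\Theta(t)\,dt .$$
The function $\Theta$ is non increasing. Throughout the paper we assume
$$\Theta(t/2)\le4\Theta(t)\ \text{ and }\ t\,\Theta(t)\ge C_0\ \text{ for }t\in(0,\Delta],\qquad \varepsilon\le\Delta/C_0, \tag{3.1}$$
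where $C_0\ge2$ is an absolute constant fixed in Section 6.3. In particular $N\ge\Delta\Theta(\Delta)/2\ge1$.

The main example is $\varphi(t)=\frac M\theta t^\theta$ with $\theta\in(0,\frac12]$, as in [19, Corollary 5.1]. The first condition in (3.1) then always holds, and the second reads $LM^2\Delta^{2\theta-1}\ge C_0$. It is a lower bound on the condition number when $\theta=\frac12$, and it holds for all small $\Delta$ when $\theta<\frac12$. We have
$$N=LM^2\ln\frac\Delta\varepsilon\quad(\theta=\tfrac12),\qquad N=LM^2\,\frac{\varepsilon^{2\theta-1}-\Delta^{2\theta-1}}{1-2\theta}\quad(\theta<\tfrac12).$$

**Definition 3.1.** The class $\mathcal C=\mathcal C(L,\kappa,\varphi,\Delta)$ consists of the triples $(f,h,x_0)$, in any dimension, such that $f,h$ are as in (2.1), $x_0\in\Omega$, $f(x_0)-f^*\le\Delta$, and
$$\varphi'(f(x)-f^*)\,\pi(x)\ge1\quad\text{for all }x\in\Omega\text{ with }0<f(x)-f^*\le\Delta, \tag{3.2}$$
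$$\Delta\le10^{-4}L\,r_\Omega^2/\kappa^2. \tag{3.3}$$

Condition (3.2) is the KL inequality, and is equivalent to $\pi(x)^2\ge L/\Theta(f(x)-f^*)$. Condition (3.3) is the locality assumption, discussed in Remark 5.1.

**Definition 3.2.** A *method with budget* $(G,P,Q,S)$ is a deterministic rule that, given $n$, $x_0$ and the parameters $L,\kappa,\varphi,\Delta,\varepsilon$, adaptively makes at most

- $G$ *first-order calls* $x\mapsto(f(x),\nabla f(x))$,
- $P$ *LMO calls* $u\mapsto s(u)$, with $u\neq0$,
- $Q$ *normal calls* $x\mapsto\nabla h(x)$,
- $S$ *scalar calls*, each returning either $h(x)$ or the interval $\{\alpha\in\mathbb R\mid x+\alpha d\in\Omega\}$,

and then returns a point. The four bounds are finite and independent of $n$. The method *solves* $\mathcal C$ if on every instance it returns $x\in\Omega$ with $f(x)-f^*\le\varepsilon$.

Queries may be arbitrary vectors, and no span condition is imposed. Independence from $n$ is essential, since $O(n)$ values of $h$ approximate a normal.

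The model covers the operations used in [19, Sections 6.2 and 6.3]. The faces of $\Omega$ are its boundary points and $\Omega$ itself, so an in face direction costs at most one LMO call. A maximal stepsize is a scalar call. An orthographic retraction needs the normal at its base point and one scalar call.

## 4 A projection-free step with two oracles

We first turn descent conditions into an iteration count. We then describe a step that satisfies these conditions at a prescribed cost.

### 4.1 Descent sequences

The next lemma is a variant of the KL descent arguments of [1, 19]. As in [19], stationarity is measured at an auxiliary point.

**Lemma 4.1.** *Assume (3.2), and let $\alpha\in(0,\frac18]$. Let $\{x_k\}\subset\Omega$ satisfy $f(x_0)-f^*\le\Delta$, and set $D_k=f(x_k)-f(x_{k+1})$. Suppose that for every $k$ there is $\tilde x_k\in\Omega$ with*
$$0\le f(x_k)-f(\tilde x_k)\le6D_k,\qquad D_k\ge\frac\alpha L\pi(\tilde x_k)^2. \tag{4.1}$$
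*Then $f(x_k)-f^*\le\varepsilon$ for every $k\ge4N/\alpha$.*

*Proof.* Let $e_k=f(x_k)-f^*$, and suppose $e_k>0$. If $f(\tilde x_k)-f^*\ge e_k/2$, then
$$D_k\ge\frac{\alpha}{\Theta(e_k/2)}\ge\frac{\alpha}{4\Theta(e_k)},$$
by (3.2) in the first inequality and (3.1) in the second. Otherwise $D_k\ge e_k/12\ge1/(12\Theta(e_k))$, and the same bound holds. Since $\Theta$ is non increasing, $\int_{e_{k+1}}^{e_k}\Theta\ge\alpha/4$. Summing these inequalities, $e_k>\varepsilon$ implies $k\alpha/4<N$. ∎

A direction rule has *slope bound* $\tau\in(0,1]$ if every direction $d$ that it selects at $x$ for the gradient $-g$ satisfies $\langle g,d\rangle\ge\tau\|d\|\operatorname{dist}(N_\Omega(x),g)$. For such a rule, [19, Proposition 4.1] states that the output $x_{k+1}$ of a terminating SSC started at $x_k$ satisfies
$$D_k\ge\frac L2\|x_{k+1}-x_k\|^2,\qquad\|x_{k+1}-x_k\|\ge\frac{\tau}{L(1+\tau)}\pi(\tilde x_k),$$
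for some $\tilde x_k\in\Omega$ with $f(x_{k+1})\le f(\tilde x_k)\le f(x_k)$. Hence (4.1) holds with $\alpha=\tau^2/8$, and
$$\lceil32N/\tau^2\rceil\ \text{ runs of the SSC reach the gap }\varepsilon. \tag{4.2}$$
For the FDFW one can take $\tau=1/(2\kappa)$ [19, Proposition 6.4]. The gradient is constant along a chain, so the chain needs only the two points $s(\pm g)$. This gives the bound $O(\kappa^2N)$ quoted in the introduction.

### 4.2 The two-oracle step

Our inner solver is an accelerated dual averaging scheme [16, 21] for
$$E(u)=\omega(u)+\tfrac12\|u-u_c\|^2,$$
where $\omega$ is convex. Given $u_0$ and $\beta>0$, let $\lambda_k=k/(2\beta)$, $\Lambda_k=k(k+1)/(4\beta)$, $v_0=u_0$, and for $k\ge1$
$$\xi_k=\frac{\Lambda_{k-1}u_{k-1}+\lambda_kv_{k-1}}{\Lambda_k},\qquad v_k=\frac{u_0+\Lambda_ku_c-\sum_{i\le k}\lambda_i\nabla\omega(\xi_i)}{1+\Lambda_k},\qquad u_k=\frac{\Lambda_{k-1}u_{k-1}+\lambda_kv_k}{\Lambda_k}. \tag{4.3}$$
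The point $v_k$ is the unconstrained minimizer of
$$\Psi_k(u)=\tfrac12\|u-u_0\|^2+\sum_{i\le k}\lambda_i\Big(\omega(\xi_i)+\langle\nabla\omega(\xi_i),u-\xi_i\rangle+\tfrac12\|u-u_c\|^2\Big).$$
We need a local version of the standard guarantee, which we prove in Section 8.1.

**Lemma 4.2.** *Let $X$ be a closed ball centered at $u_0$, on which $\omega$ is convex and differentiable, with*
$$\omega(u')-\omega(u)-\langle\nabla\omega(u),u'-u\rangle\le\tfrac\beta2\|u'-u\|^2\quad\text{for }u,u'\in X. \tag{4.4}$$
*Let $u^*$ minimize $E$ on $X$, and assume that the radius of $X$ exceeds $2\|u^*-u_0\|$. Then all the points in (4.3) belong to $X$, and*
$$\Lambda_kE(u_k)\le\Psi_k(v_k)\le\Lambda_kE(u^*)+\tfrac12\|u^*-u_0\|^2. \tag{4.5}$$

Fix positive integers $p,q$ with $pq\ge\sqrt\kappa$. Algorithm 1 approximates the projection of $x+g/L$. It moves along $g$ up to the boundary, and then selects an oracle according to the length of the remaining displacement.

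To describe it, let $\bar x\in\partial\Omega$, $\bar r=r(\bar x)$ and $J=\nabla h(\bar x)/\bar r$, and place the origin at $\bar x$. For $z\in J^\perp$ with $\|z\|<\bar r$, set
$$\chi(z)=\min\{t\mid z-tJ\in\Omega\},\qquad\operatorname{Ret}(z)=z-\chi(z)J .$$
The map $\operatorname{Ret}$ is the orthographic retraction at $\bar x$.

| **Algorithm 1: Step$(x,g)$** |
|---|
| 1. If $x+g/L\in\Omega$, **return** $x+g/L$. |
| 2. Let $\bar x$ be the last feasible point of the segment from $x$ to $x+g/L$, and let $w=x+g/L-\bar x$. Compute $\bar r$ and $J$, and place the origin at $\bar x$. |
| 3. **Retraction phase.** If $\Vert w\Vert\le q^2\bar r$, run $5q$ iterations of (4.3) in $J^\perp$ with $\omega=\frac12(\chi+\langle w,J\rangle)^2$, $u_0=0$, $u_c=w-\langle w,J\rangle J$, $\beta=3q^2$. **Return** $\operatorname{Ret}(u_{5q})$. |
| 4. **LMO phase.** Otherwise run $4p$ iterations of (4.3) with $\omega=\sigma$, $u_0=u_c=w$, $\beta=4p^2$. **Return** $w-v_{4p}$. |

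**Proposition 4.1.** *Consider an instance in $\mathcal C$, a point $x\in\Omega$ with $f(x)-f^*\le\Delta$, and $g=-\nabla f(x)$. Let $y^*$ minimize $\psi(y)=\frac12\|y-x-g/L\|^2$ on $\Omega$, and let $\delta=\psi(x)-\psi(y^*)$. Then Algorithm 1 returns $y\in\Omega$ with*
$$\psi(x)-\psi(y)\ge\delta/2,$$
*using at most $4p$ LMO calls, $6q$ normal calls and $7q$ scalar calls.*

*Proof.* There is nothing to prove if the algorithm stops in Step 1. Otherwise we use coordinates with $\bar x=0$, so that $\psi(y)=\frac12\|y-w\|^2$. Let $\bar\delta=\psi(0)-\psi(y^*)\le\delta$. It suffices to show that $\psi(y)-\psi(y^*)\le\bar\delta/2$.

The descent lemma gives $L\delta\le f(x)-f(y^*)\le\Delta$. Strong convexity of $\psi$ and (3.3) then give
$$\|y^*\|\le\sqrt{2\bar\delta}<\frac{\bar r}{64\kappa}. \tag{4.6}$$
Also $w_J:=\langle w,J\rangle\ge0$, because the segment leaves $\Omega$ at $\bar x$.

**Case 1: $\|w\|\le q^2\bar r$.** Let $X=\{z\in J^\perp\mid\|z\|\le\bar r/4\}$. The function $\chi$ is convex, and by Proposition 2.1 we have $0\le\chi(z)\le\|z\|^2/\bar r\le\bar r/16$ on $X$. Thus $\|\operatorname{Ret}(z)\|\le\bar r/3$, and $\gamma_z:=\nabla h(\operatorname{Ret}(z))$ satisfies $\|\gamma_z-\bar rJ\|\le\bar r/3$. Differentiating $h(\operatorname{Ret}(z))=0$ we obtain
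$$\nabla\chi(z)=\frac{\gamma_z-\langle\gamma_z,J\rangle J}{\langle\gamma_z,J\rangle},\qquad\langle\gamma_z,J\rangle\ge\frac{2\bar r}3,\qquad\|\nabla\chi(z)\|\le\frac12 .$$
In particular, $\nabla\omega$ costs one scalar call and one normal call. For $z,z'\in X$,
$$\chi(z')-\chi(z)-\langle\nabla\chi(z),z'-z\rangle=\frac{\langle\gamma_z,\operatorname{Ret}(z)-\operatorname{Ret}(z')\rangle}{\langle\gamma_z,J\rangle}\le\frac{\|\operatorname{Ret}(z')-\operatorname{Ret}(z)\|^2}{2\langle\gamma_z,J\rangle}\le\frac{\|z'-z\|^2}{\bar r}.$$
The first inequality is the descent lemma for $h$, which vanishes at both retracted points. The second uses $\|\operatorname{Ret}(z')-\operatorname{Ret}(z)\|^2\le\frac54\|z'-z\|^2$.

Since $\chi+w_J\ge0$, the function $\omega$ is convex. The left hand side of (4.4) equals
$$(\chi(z)+w_J)\big(\chi(z')-\chi(z)-\langle\nabla\chi(z),z'-z\rangle\big)+\tfrac12(\chi(z')-\chi(z))^2\le\big(q^2+\tfrac3{16}\big)\|z'-z\|^2,$$
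so that (4.4) holds with $\beta=3q^2$.

Observe now that $E=\psi\circ\operatorname{Ret}$. Write $y^*=z^*-tJ$ with $z^*\in J^\perp$. Then $t\ge\chi(z^*)\ge0$, whence $E(z^*)\le\psi(y^*)$. Therefore equality holds and $z^*$ minimizes $E$ on $X$. Lemma 4.2 applies by (4.6), and $\Lambda_{5q}\ge2$. We conclude that
$$\psi(\operatorname{Ret}(u_{5q}))-\psi(y^*)\le\|z^*\|^2/4\le\bar\delta/2 .$$

**Case 2: $\|w\|>q^2\bar r$.** Let $X$ be the ball with center $w$ and radius $\bar r/(32\kappa)$. Every $u\in X$ satisfies $\|u\|\ge q^2\bar r/2$. The point $u^*=w-y^*$ belongs to $X$ and to $N_\Omega(y^*)$, so $s(u^*)=y^*$. Hence $u^*$ minimizes $E$, and
$$E(u^*)=\langle w,y^*\rangle-\tfrac12\|y^*\|^2=\bar\delta .$$
For $u\in X$ we add $\langle u,s(u)-y^*\rangle\ge0$ to (2.2) at $y^*$. Since $r(y^*)\le2\bar r$, this gives
$$\|s(u)-y^*\|\le\frac{2\kappa r(y^*)}{\|u^*\|}\|u-u^*\|\le8\kappa\cdot\frac{3\bar r}{64\kappa}=\frac{3\bar r}8 .$$
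Thus $\|s(u)\|\le\bar r$ and $r(s(u))\le2\bar r$. For $u,u'\in X$ and $d=s(u')-s(u)$ we then have
$$\sigma(u')-\sigma(u)-\langle s(u),u'-u\rangle=\langle u'-u,d\rangle+\langle u,d\rangle\le\|u'-u\|\|d\|-\frac{q^2\|d\|^2}{8\kappa}\le\frac{2\kappa}{q^2}\|u'-u\|^2,$$
where the first inequality is (2.2) at $s(u)$. Since $\kappa/q^2\le p^2$, condition (4.4) holds with $\beta=4p^2$, and Lemma 4.2 applies by (4.6).

Let $k=4p$, so that $\Lambda_k\ge1$. Set $\vartheta=\Lambda_k/(1+\Lambda_k)\ge\frac12$ and $\bar s=\Lambda_k^{-1}\sum_{i\le k}\lambda_is(\xi_i)\in\Omega$. The output is $y=\vartheta\bar s$, which is feasible because $0\in\Omega$. Using $\sigma(\xi_i)=\langle s(\xi_i),\xi_i\rangle$ we compute $\Psi_k(v_k)=\Lambda_k(\langle\bar s,w\rangle-\frac\vartheta2\|\bar s\|^2)$. Therefore, by (4.5),
$$\psi(0)-\psi(y)=\vartheta\,\Psi_k(v_k)/\Lambda_k\ge\vartheta E(u_k)\ge\bar\delta/2 .$$

Finally, Steps 1 and 2 use one scalar call and one normal call. Step 3 uses $5q$ normal calls and $5q+1$ scalar calls, and Step 4 uses $4p$ LMO calls. ∎

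## 5 Complexity bounds

We can now state the two main results. In this section we continue to assume (3.1).

**Proposition 5.1 (upper bound).** *Let $p,q$ be positive integers with $pq\ge\sqrt\kappa$, and let $G=\lceil64N\rceil$. Then $G$ iterations of $x_{k+1}=\mathrm{Step}(x_k,-\nabla f(x_k))$ solve $\mathcal C$ with budget $(G,4pG,6qG,7qG)$.*

*Proof.* We use the notation of Proposition 4.1 with $x=x_k$, and check (4.1) for $\tilde x_k=y^*$. By smoothness, for every $y$
$$0\le f(x)+L(\psi(y)-\psi(x))-f(y)\le L\|y-x\|^2 .$$
Hence $D_k\ge L\delta/2$, and in particular the iterates stay in the initial sublevel set. Since $\|y^*-x\|^2\le2\delta$, we also get
$$0\le f(x)-f(y^*)\le3L\delta\le6D_k .$$
Moreover $g-L(y^*-x)\in N_\Omega(y^*)$, so $\pi(y^*)\le2L\|y^*-x\|$ and $\pi(y^*)^2\le16LD_k$. Lemma 4.1 applies with $\alpha=1/16$. ∎

**Proposition 5.2 (lower bound).** *There is an absolute constant $c\in(0,1]$ with the following property. Let $p,q$ be positive integers with $4pq\le\sqrt\kappa$. If a method with budget $(G,P,Q,S)$ solves $\mathcal C$, then*
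$$G\ge cN\qquad\text{and}\qquad\frac P{p+1}+\frac Q{q+1}\ge cN. \tag{5.1}$$
*This remains true if the method only has to solve the instances in which $h$ is quadratic.*

The proof occupies Section 6. Together, the two propositions identify the attainable budgets.

**Corollary 5.1.** *Let $\kappa\ge16$.*

1. *Every method that solves $\mathcal C$ satisfies $(1+P/N)(1+Q/N)\ge c^2\sqrt\kappa/16$. Conversely, if $P,Q\ge400N$ and $PQ\ge10^6\sqrt\kappa N^2$, then $\mathcal C$ can be solved with $P$ LMO calls, $Q$ normal calls and $\lceil64N\rceil$ first-order calls.*
2. *Let an LMO call have price $w_P$ and a normal call have price $w_Q$, with $4/\sqrt\kappa\le w_P/w_Q\le\sqrt\kappa/4$. The smallest value of $w_PP+w_QQ$ among methods that solve $\mathcal C$ is, up to absolute factors,*
$$\sqrt{w_Pw_Q}\;\kappa^{1/4}N .$$
3. *If a method solves $\mathcal C$ with $P=0$ or $Q=0$, then $P+Q\ge c\sqrt\kappa N/4$.*

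*Proof.* 1. Take $p=\lfloor2P/(cN)\rfloor+1$ and $q=\lfloor2Q/(cN)\rfloor+1$. Then (5.1) fails, so $4pq>\sqrt\kappa$. The claim follows from $p\le\frac2c(1+P/N)$ and the analogous bound for $q$. For the converse, apply Proposition 5.1 with $p=\lfloor P/(260N)\rfloor$ and $q=\lfloor Q/(390N)\rfloor$, noting that $G\le65N$.

2. Let $p_0=\frac12\kappa^{1/4}\sqrt{w_Q/w_P}$ and $q_0=\frac12\kappa^{1/4}\sqrt{w_P/w_Q}$. Both are at least $1$, and $w_Pp_0=w_Qq_0=\frac12\kappa^{1/4}\sqrt{w_Pw_Q}$. Apply Proposition 5.2 with $\lfloor p_0\rfloor,\lfloor q_0\rfloor$ and Proposition 5.1 with $\lceil2p_0\rceil,\lceil2q_0\rceil$.

3. If $Q=0$, take $q=1$ and $p=\lfloor\sqrt\kappa/4\rfloor$ in (5.1). The other case is symmetric. ∎

We next apply the lower bound to the framework of [19].

**Corollary 5.2.** *Let $\kappa\ge16$, and consider a deterministic direction rule with slope bound $\tau$ on all the sets in $\mathcal C$. Suppose that each run of the SSC terminates after at most $P_0$ LMO calls, $Q_0$ normal calls and a uniformly bounded number of scalar calls. Then, for an absolute constant $c'>0$,*
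$$\Big(1+\frac{P_0}{\tau^2}\Big)\Big(1+\frac{Q_0}{\tau^2}\Big)\ge c'\sqrt\kappa .$$
*If $P_0=0$, as for orthographic retractions, then $Q_0\ge c'\tau^2\sqrt\kappa$.*

*Proof.* By (4.2) we obtain a method that solves $\mathcal C$ with $P\le33P_0N/\tau^2$ and $Q\le33Q_0N/\tau^2$. Apply parts 1 and 3 of Corollary 5.1. ∎

Thus retractions can have a slope bound independent of $\kappa$, as in [19, Proposition 6.5], but the cost of their chains must then grow at least like $\sqrt\kappa$.

**Remark 5.1.** The lower bound holds a fortiori without (3.3). If (3.3) fails and a positive lower bound on $r_\Omega$ is known, one can first run the FDFW with the SSC until the gap is small enough. By (4.2), whose proof does not use (3.3), this adds a number of calls independent of $\varepsilon$. We do not claim that the cost of this initial phase is optimal.

## 6 Construction of the hard instances

Fix $p,q$ as in Proposition 5.2. We build a single link, join copies of it in a chain, and transfer the chain to the boundary of an ellipsoid. We then show that every method has to cross the links one at a time.

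### 6.1 A link that is slow for both oracles

On an ellipsoid, a normal call multiplies by a matrix and an LMO call multiplies by its inverse. The next lemma, proved in Section 8.2, gives two vectors that are strongly coupled by the resolvent and not coupled at all by low powers of either sign.

**Lemma 6.1.** *Let $d=p+q+2$. There are a diagonal $d\times d$ matrix $A$ with spectrum in $[\frac1{4p^2},4q^2]$ and unit vectors $a,b\in\mathbb R^d$ such that*
$$\langle b,A^ka\rangle=0\quad\text{for all integers }-p\le k\le q. \tag{6.1}$$
*Moreover, with $B=I+A$,*
$$\frac1{240}\le\gamma:=\langle b,B^{-1}a\rangle\le\nu:=\langle a,B^{-1}a\rangle=\langle b,B^{-1}b\rangle\le1. \tag{6.2}$$

### 6.2 A non convex chain

Let $\eta_1,\dots,\eta_m>0$ be scales with $\rho_i:=\eta_i/\eta_{i-1}\in[\frac12,1]$ for $i\in[2:m]$. We set $\eta_{m+1}=\rho_{m+1}=0$ and $\Gamma_j=\sum_{i=j}^m\eta_i^2$.

Let $H=(\mathbb R^d)^m$, and let $\mathbf A$ act as $A$ on each block. For $z=(z_1,\dots,z_m)\in H$ we write
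$$y_0=1,\qquad y_i=\langle b,z_i\rangle/\eta_i\quad(i\in[1:m]).$$
We use the potential
$$\Upsilon(y)=\begin{cases}10-20y|y|&\text{if }y\le\frac12,\\20(y-1)^2&\text{if }y\ge\frac12.\end{cases}$$
It is non negative, its derivative is $40$-Lipschitz, and $\Upsilon'(0)=\Upsilon(1)=0$. With $v=B^{-1}a/\gamma$ and $\|u\|_B^2=\langle u,Bu\rangle$, define
$$\Phi(z)=\sum_{i=1}^m\Big(\tfrac12\|z_i-\eta_iy_{i-1}v\|_B^2+\frac{\eta_i^2}\nu\Upsilon(y_i)\Big). \tag{6.3}$$
The function $\Phi$ is non negative and coercive. It vanishes when $z_i=\eta_iv$ for all $i$, because $\langle b,v\rangle=1$.

The large eigenvalues of $A$ make $\Phi$ badly conditioned, so its quadratic part $\frac12\langle z,\mathbf Az\rangle$ will be supplied by the constraint. The remainder is
$$F(z)=\Phi(z)-\tfrac12\langle z,\mathbf Az\rangle=\sum_{i=1}^m\Big(\tfrac12\|z_i\|^2-\frac{\eta_iy_{i-1}}\gamma\langle a,z_i\rangle+\frac{\nu\eta_i^2y_{i-1}^2}{2\gamma^2}+\frac{\eta_i^2}\nu\Upsilon(y_i)\Big).$$
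With $z_{m+1}=0$, its block gradients are
$$\nabla_iF(z)=z_i-\frac{\eta_iy_{i-1}}\gamma\,a+\Big(\frac{\nu\rho_{i+1}^2\eta_iy_i}{\gamma^2}-\frac{\rho_{i+1}}\gamma\langle a,z_{i+1}\rangle+\frac{\eta_i}\nu\Upsilon'(y_i)\Big)b. \tag{6.4}$$
By (6.2), the Lipschitz constant of $\nabla F$ is at most $1+2/\gamma+1/\gamma^2+40/\gamma\le L_0:=10^5$.

The following estimate, proved in Section 8.3, is the source of the KL inequality.

**Lemma 6.2.** *We have $\Phi(0)\le10^7\,\Gamma_1$. Given $z\in H$, let $j$ be the first index with $y_j<\frac12$, or $j=m+1$ if there is none. Then*
$$\eta_j^2\le10^7\|\nabla\Phi(z)\|^2,\qquad\Phi(z)\le10^7\big(\|\nabla\Phi(z)\|^2+\Gamma_j\big). \tag{6.5}$$

### 6.3 The ellipsoid and the KL inequality

We may assume $L=L_0$. Indeed, replacing $f,h,\varphi$ by $f(\lambda\,\cdot)$, $\lambda^{-2}h(\lambda\,\cdot)$, $\varphi/\lambda$ multiplies $L$ by $\lambda^2$, and leaves $\kappa$, $\Theta$, $Lr_\Omega^2$ and the oracle counts unchanged. We fix
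$$C=2\cdot10^7,\qquad C_0=4C^2L_0 .$$

We first choose the scales. Let $\Delta_l=2^{-l}\Delta$, and let $\bar l$ be the largest integer with $\Delta_{\bar l}\ge C\varepsilon$. By (3.1), $\bar l\ge1$. The links are divided into consecutive groups $l=0,\dots,\bar l$, where group $l$ has
$$m_l=\Big\lfloor\frac{\Delta_l\Theta(\Delta_l)}{C_0}\Big\rfloor\ \text{ links, all with }\ \eta_i^2=\frac{CL}{\Theta(\Delta_l)}. \tag{6.6}$$
By (3.1) every group is non empty and $\rho_i\in[\frac12,1]$. The sum of $\eta_i^2$ over group $l$ lies in $[\frac{\Delta_l}{8C},\frac{\Delta_l}{4C}]$. Therefore
$$C\,\Gamma_j\le\Delta_l/2\quad\text{for }j\text{ in group }l. \tag{6.7}$$
Since $\Upsilon(0)=10$ and $\nu\le1$, we also have
$$\Phi(z)\ge\frac{10\Delta_{\bar l}}{8C}>\varepsilon\quad\text{if }y_i=0\text{ for all }i\text{ in the last group}. \tag{6.8}$$

Let $m'=\sum_{l<\bar l}m_l$ be the number of links before the last group. The doubling condition gives $\int_{\Delta_{l+1}}^{\Delta_l}\Theta\le2\Delta_l\Theta(\Delta_l)$. Since $\varepsilon>\Delta_{\bar l-1}/(4C)$, it also gives $\Theta(\varepsilon)\le64C^2\Theta(\Delta_{\bar l-1})$. Hence
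$$N\le2\sum_{l<\bar l}\Delta_l\Theta(\Delta_l)+\Delta_{\bar l}\Theta(\varepsilon)\le34C^2\sum_{l<\bar l}\Delta_l\Theta(\Delta_l)\le68C^2C_0\,m'. \tag{6.9}$$
We take $c=1/(68C^2C_0)$, so that $m'\ge cN$.

Let now $U:H\to\mathbb R^{n-1}$ be a linear isometry. For $z\in\mathbb R^{n-1}$ set $z^\perp=z-UU^\top z$ and
$$\bar Az=U\mathbf AU^\top z+z^\perp,\qquad\bar F(z)=F(U^\top z)+\tfrac12\|z^\perp\|^2,$$
$$\bar\Phi(z)=\bar F(z)+\tfrac12\langle z,\bar Az\rangle=\Phi(U^\top z)+\|z^\perp\|^2 .$$
For $R>0$ and $x=(z,t)\in\mathbb R^{n-1}\times\mathbb R$, our instance is
$$h(x)=\frac{\langle z,\bar Az\rangle+t^2-R^2}{8q^2},\qquad f(x)=\bar F(z)+\frac{R^2-t^2}2,\qquad x_0=(0,R). \tag{6.10}$$
The coordinate $t$ acts as a slack variable. Indeed
$$f(x)=\bar\Phi(z)-4q^2h(x), \tag{6.11}$$
so that $f\ge\bar\Phi$ on $\Omega$, with equality on the boundary.

**Proposition 6.1.** *For $R$ large enough, independently of $n$ and $U$, the instance (6.10) belongs to $\mathcal C$ and has $f^*=0$.*

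*Proof.* The gradient of $f$ is $L_0$-Lipschitz. The Hessian of $h$ has spectrum in $[\frac1{16p^2q^2},1]\subset[\frac1\kappa,1]$. We have $r_\Omega\ge R/(8pq^2)$, so (3.3) holds for large $R$. For large $R$, the zero of $\bar\Phi$ is the first component of a boundary point, so $f^*=0$ by (6.11). Moreover $f(x_0)=\Phi(0)\le\Delta$, by Lemma 6.2 and (6.7).

It remains to prove (3.2). Let $x=(z,t)\in\Omega$ with $0<f(x)\le\Delta$. By (6.11),
$$\bar\Phi(z)\le\Delta,\qquad t^2\ge R^2-\langle z,\bar Az\rangle-2\Delta .$$
By coercivity, $\|z\|$ is bounded independently of $R$, $n$ and $U$. For large $R$ we therefore have
$$|t|\ge\|\bar Az\|,\qquad t^2\ge L/\Theta(\Delta). \tag{6.12}$$

**Case 1: $x\in\operatorname{int}(\Omega)$.** Then $\pi(x)^2=\|\nabla f(x)\|^2\ge t^2\ge L/\Theta(f(x))$, by (6.12) and the monotonicity of $\Theta$.

**Case 2: $x\in\partial\Omega$.** For some $\lambda\ge0$ we have
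$$\pi(x)^2=\|\nabla\bar F(z)+\lambda\bar Az\|^2+(\lambda-1)^2t^2 .$$
Using (6.12) in the second inequality,
$$\|\nabla\bar\Phi(z)\|\le\|\nabla\bar F(z)+\lambda\bar Az\|+|\lambda-1|\|\bar Az\|\le\sqrt2\,\pi(x).$$
We apply Lemma 6.2 at $U^\top z$. Since $\|\nabla\bar\Phi(z)\|^2=\|\nabla\Phi(U^\top z)\|^2+4\|z^\perp\|^2$, we obtain
$$\eta_j^2\le C\pi(x)^2,\qquad f(x)\le C\big(\pi(x)^2+\Gamma_j\big). \tag{6.13}$$
If $j$ belongs to a group $l$ with $f(x)\le\Delta_l$, the first inequality and (6.6) give
$$\pi(x)^2\ge L/\Theta(\Delta_l)\ge L/\Theta(f(x)).$$
Otherwise $C\Gamma_j\le f(x)/2$, by (6.7) or because $j=m+1$. Then the second inequality and (3.1) give
$$\pi(x)^2\ge\frac{f(x)}{2C}\ge\frac{C_0}{2C\,\Theta(f(x))}\ge\frac L{\Theta(f(x))}.$$
This proves (3.2). ∎

### 6.4 The resisting oracle

*Proof of Proposition 5.2.* Consider a method with budget $(G,P,Q,S)$ such that
$$\min\Big\{G,\ \frac P{p+1}+\frac Q{q+1}\Big\}<m'. \tag{6.14}$$
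We construct $U$ so that the method fails on (6.10). Since $m'\ge cN$, this proves the proposition. Fix $R$ as in Proposition 6.1, and let $T=G+P+Q+S$ and $n=\dim H+2T+2$.

We maintain an index $i$ and a subspace
$$V=(\mathbb R^d)^{i-1}\times\mathcal K\times\{0\}^{m-i}\subset H .$$
Here $\mathcal K$ is either $\{0\}$ or $\operatorname{span}\{A^ka\mid-k_1\le k\le k_2\}$, with $0\le k_1\le p$ and $0\le k_2\le q$. Initially $i=1$ and $\mathcal K=\{0\}$. At each call we update the state as follows.

- At a first-order call, if $\mathcal K=\{0\}$, we set $\mathcal K=\operatorname{span}\{a\}$ and $k_1=k_2=0$.
- At an LMO call, if $\mathcal K\ne\{0\}$, we increase $k_1$ by one.
- At a normal call, if $\mathcal K\ne\{0\}$, we increase $k_2$ by one.
- If now $k_1>p$ or $k_2>q$, we increase $i$ by one and set $\mathcal K=\{0\}$.

In all other cases the state is unchanged. Every increase of $i$ consumes one first-order call, and either $p+1$ LMO calls or $q+1$ normal calls. By (6.14), we always have $i\le m'$.

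By (6.1) we have $\mathcal K\perp b$, so
$$y_l=0\quad\text{for all }l\ge i\text{ at every point of }V. \tag{6.15}$$
Let $V^+\supset V$ be the subspace after an update. At an LMO call $\mathbf A^{-1}V\subset V^+$, and at a normal call $\mathbf AV\subset V^+$. At a first-order call $\nabla F(V)\subset V^+$. Indeed, by (6.15) and $\Upsilon'(0)=0$, the coefficient of $b$ in (6.4) vanishes in the blocks $l\ge i$, and the coefficient of $a$ vanishes in the blocks $l>i$.

We define $U$ only on the current subspace $V$. A call involves at most two vectors of $\mathbb R^n$, and we record their first $n-1$ coordinates. We then extend $U$ isometrically to $V^+$, mapping $V^+\cap V^\perp$ to a subspace orthogonal to $UV$ and to all the vectors recorded so far. At the end we record the output, and extend $U$ to $H$ in the same way. At most $2T+1$ vectors are recorded, so our choice of $n$ leaves enough room for these extensions.

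Suppose that $z$ is recorded when the current subspace is $V$. For the final isometry, $U^\top z$ then belongs to $V$, and both $U^\top z$ and $z^\perp$ depend only on $U|_V$. The same is true of the values of $f$ and $h$ at the query, and of the quadratic $\alpha\mapsto h(x+\alpha d)$. The remaining answers are
$$\nabla f(z,t)=\big(U\nabla F(U^\top z)+z^\perp,\,-t\big),\qquad\nabla h(z,t)=\frac{(U\mathbf AU^\top z+z^\perp,\,t)}{4q^2},$$
$$s(z,t)=\frac{R\,(\bar A^{-1}z,\,t)}{\sqrt{\langle z,\bar A^{-1}z\rangle+t^2}},\qquad\text{where }\ \bar A^{-1}z=U\mathbf A^{-1}U^\top z+z^\perp .$$
By the inclusions above, each of them depends only on the restriction of $U$ to the corresponding $V^+$. We can therefore answer every call consistently with the final instance.

The output $x=(z,t)$ satisfies $U^\top z\in V$ with $i\le m'$. If it is feasible, then
$$f(x)-f^*\ge\Phi(U^\top z)>\varepsilon,$$
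where the first inequality follows from (6.11), and the second from (6.15) and (6.8). Thus the method does not solve $\mathcal C$. ∎

## 7 Conclusions

On sublevel sets of smooth strongly convex functions, the cost of a projection-free method is governed by the product of its LMO budget and its normal budget. For deterministic dimension independent methods, and under (3.1) and (3.3), we determined this trade-off up to absolute constants. The factor $\kappa^2$ that the sufficient slope analysis gives for the FDFW can be reduced to $\kappa^{1/4}$ by combining linear minimizations with retractions, and no further. Methods restricted to one of the two oracles cannot go below $\kappa^{1/2}$.

It remains open whether the lower bound extends to randomized methods, and whether the upper bound holds without the locality assumption and without an additive term.

## 8 Appendix

### 8.1 Proof of Lemma 4.2

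We argue by induction on $k$, the case $k=0$ being trivial. By the induction hypothesis, $\xi_k\in X$. Let $v$ minimize $\Psi_k$ on $X$, and let $u=(\Lambda_{k-1}u_{k-1}+\lambda_kv)/\Lambda_k\in X$. Define the convex function
$$\ell(\cdot)=\omega(\xi_k)+\langle\nabla\omega(\xi_k),\cdot-\xi_k\rangle+\tfrac12\|\cdot-u_c\|^2,$$
which satisfies $\ell\le E$ on $X$. We have
$$\begin{aligned}\Psi_k(v)&\ge\Lambda_{k-1}E(u_{k-1})+\tfrac12\|v-v_{k-1}\|^2+\lambda_k\ell(v)\\&\ge\Lambda_k\Big(\ell(u)+\frac{\Lambda_k}{2\lambda_k^2}\|u-\xi_k\|^2\Big)\ge\Lambda_kE(u).\end{aligned}$$
The first inequality uses the induction hypothesis and the strong convexity of $\Psi_{k-1}$. The second uses the convexity of $\ell$ and $u-\xi_k=\frac{\lambda_k}{\Lambda_k}(v-v_{k-1})$. The third follows from (4.4) and $\Lambda_k\ge\beta\lambda_k^2$.

By the strong convexity of $\Psi_k$ and the convexity of $\omega$,
$$\Psi_k(v)+\tfrac12\|v-u^*\|^2\le\Psi_k(u^*)\le\Lambda_kE(u^*)+\tfrac12\|u^*-u_0\|^2 .$$
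Since $\Psi_k(v)\ge\Lambda_kE(u^*)$, it follows that $\|v-u^*\|\le\|u^*-u_0\|$. Thus $v$ is an interior point of $X$, so $v=v_k$ and $u=u_k$. The two displays now give (4.5). ∎

### 8.2 Proof of Lemma 6.1

Define
$$\Pi_k(t)=\Big(1-\frac t2\Big)\prod_{j=1}^k\Big(1-\frac t{4j^2}\Big),\qquad W(t)=\Pi_q(t)\,\Pi_p(1/t).$$
The function $W$ has $d=p+q+2$ simple zeros, all in $[\frac1{4p^2},4q^2]$. To each zero $t$ we assign the weight $\mu_t=1/(tW'(t))$.

For $-p\le k\le q$, the rational function $t^{k-1}/W(t)$ is regular at $0$ and is $O(t^{-2})$ at infinity, so its residues sum to zero. The same argument applies to $1/(t(1+t)W(t))$, which has an additional pole at $-1$. We obtain
$$\sum_t\mu_tt^k=0\quad(-p\le k\le q),\qquad\sum_t\frac{\mu_t}{1+t}=\frac1{W(-1)}\ge\frac16, \tag{8.1}$$
where we used $0<W(-1)\le(\frac32e^{\pi^2/24})^2<6$.

We now bound $Z=\sum_t|\mu_t|$. If $t$ is a zero of $\Pi_q$, then $t\ge2$ and
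$$\Pi_p(1/t)\ge1-\frac14-\frac{\pi^2}{48}\ge\frac12,\qquad\text{so that}\qquad|\mu_t|\le\frac2{|t\,\Pi_q'(t)|}.$$
At $t=2$ we have $|t\,\Pi_q'(t)|=\prod_{j\le q}(1-\frac1{2j^2})\ge1-\frac{\pi^2}{12}\ge\frac16$. At $t=4j^2$ we have
$$|t\,\Pi_q'(t)|=(2j^2-1)\prod_{i\in[1:q],\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=(2j^2-1)\frac{(q-j)!\,(q+j)!}{2\,(q!)^2}\ge\frac{j^2}2 .$$
The zeros of $\Pi_q$ therefore contribute at most $12+4\pi^2/6<20$ to $Z$. The substitution $t\mapsto1/t$ exchanges $p$ and $q$ and preserves the absolute values of the weights. Hence the other zeros satisfy the same bound, and $Z\le40$.

Let $A$ be the diagonal matrix whose entries are the zeros of $W$, and set
$$a_t=\sqrt{|\mu_t|/Z},\qquad b_t=\operatorname{sign}(\mu_t)\,a_t .$$
These are unit vectors with $a_tb_t=\mu_t/Z$. Thus (8.1) gives (6.1) and $\gamma\ge1/240$. The other relations in (6.2) follow from $|b_t|=a_t$ and $B\succeq I$. ∎

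### 8.3 Proof of Lemma 6.2

At $z=0$ we have $y_i=0$ for $i\ge1$. Hence
$$\Phi(0)=\frac{\nu\eta_1^2}{2\gamma^2}+\frac{10\,\Gamma_1}\nu\le10^7\,\Gamma_1 .$$
To prove (6.5), we first reduce $\Phi$ to a function of the scalars $y_i$, and then estimate the gradient of this function.

For sequences indexed by $[1:m]$ we use the inner product $\langle u,u'\rangle_\eta=\sum_i\eta_i^2u_iu_i'$, and we write $(Du)_i=u_i-u_{i-1}$. Since the scales are non increasing, $D$ has norm at most $2$ on sequences with $u_0=0$. Its adjoint on these sequences is
$$(D^*u)_i=u_i-\rho_{i+1}^2u_{i+1}.$$

**Step 1: reduction.** Define $\zeta_i$ by
$$z_i=\zeta_i+\eta_iy_{i-1}v+\eta_i(Dy)_i\,B^{-1}b/\nu. \tag{8.2}$$
Then $\langle b,\zeta_i\rangle=0$, so $\zeta_i$ is orthogonal to $B^{-1}b$ in the inner product induced by $B$. Therefore
$$\Phi(z)=\tfrac12\sum_i\|\zeta_i\|_B^2+\frac{\Phi_0(y)}\nu,\qquad\Phi_0(y)=\tfrac12\|Dy\|_\eta^2+\sum_i\eta_i^2\Upsilon(y_i). \tag{8.3}$$
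The gradient of $\Phi_0$ for the weighted inner product is $g=D^*Dy+\Upsilon'(y)$, where $\Upsilon'$ acts componentwise.

Moving $z$ along $\zeta$ leaves $y$ unchanged, and the derivative of $\Phi$ in this direction is $\sum_i\|\zeta_i\|_B^2$. Since $B\succeq I$, we get
$$\sum_i\|\zeta_i\|_B^2\le\|\nabla\Phi(z)\|^2. \tag{8.4}$$
Next we move $y$ along $g$, with $g_0=0$, and keep $\zeta$ fixed. The vectors $v$ and $B^{-1}b/\nu$ have norm at most $1/\gamma$, so by (8.2) the velocity of $z$ has norm at most $3\|g\|_\eta/\gamma$. The derivative of $\Phi$ is $\|g\|_\eta^2/\nu$, and therefore
$$\|g\|_\eta\le720\,\nu\,\|\nabla\Phi(z)\|. \tag{8.5}$$

**Step 2: the scalar chain.** Let $\bar y_i=1$ if $y_i\ge\frac12$ and $\bar y_i=0$ otherwise, and let $e=y-\bar y$. Then $\bar y_0=1$, $e_0=0$ and $|\Upsilon'(y_i)|=40|e_i|$. Define
$$\bar g=D^*D\bar y+\Upsilon'(y),\qquad\text{so that}\qquad\|g-\bar g\|_\eta\le4\|e\|_\eta .$$
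If $\bar y_i=0$, then
$$\bar g_i=-\bar y_{i-1}-\rho_{i+1}^2\bar y_{i+1}-40|e_i|,$$
where the middle term is absent for $i=m$. All the terms have the same sign, so
$$\eta_i^2\bar g_i^2\ge\eta_i^2\bar y_{i-1}+\tfrac14\eta_{i+1}^2\bar y_{i+1}.$$
Every jump of $\bar y$ has one endpoint with $\bar y_i=0$. Summing over these indices gives $\|D\bar y\|_\eta\le2\|\bar g\|_\eta$. It follows that
$$40\|e\|_\eta\le\|\bar g\|_\eta+2\|D\bar y\|_\eta\le5\|\bar g\|_\eta ,$$
and hence $\|g\|_\eta\ge\|\bar g\|_\eta-4\|e\|_\eta\ge\frac12\|\bar g\|_\eta$. If $j\le m$, the sequence $\bar y$ jumps between $j-1$ and $j$. In every case we obtain
$$\eta_j\le\|D\bar y\|_\eta\le4\|g\|_\eta,\qquad\|e\|_\eta\le\tfrac14\|g\|_\eta. \tag{8.6}$$
Since $\Upsilon(y_i)\le10(1-\bar y_i)+20e_i^2$, and $\bar y_i=1$ for $i<j$,
$$\Phi_0(y)\le\tfrac12\big(\|D\bar y\|_\eta+2\|e\|_\eta\big)^2+20\|e\|_\eta^2+10\,\Gamma_j\le12\|g\|_\eta^2+10\,\Gamma_j. \tag{8.7}$$

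**Step 3: conclusion.** By (8.5) and (8.6), $\eta_j^2\le16\cdot720^2\|\nabla\Phi(z)\|^2$. By (8.3), (8.4), (8.5) and (8.7), together with $\frac1{240}\le\nu\le1$,
$$\Phi(z)\le\big(\tfrac12+12\cdot720^2\big)\|\nabla\Phi(z)\|^2+2400\,\Gamma_j .$$
All these constants are smaller than $10^7$. ∎
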